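\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\sf T}}
\newcommand{\V}{\mathcal{V}}

\title{A Decentralized Conjugate Gradient Method That Nearly Attains the Spectral Cut Bound for Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many vectors must cross each link of a fixed network whose nodes minimize an average of strongly convex functions. For quadratic functions we attach a number $N_S$ to every cut $S$. It is the classical outlier bound on conjugate gradient iterations, evaluated for the Hessian held by the easier side of the cut. We propose a randomized preconditioned conjugate gradient method whose expected traffic on every link of a tree is at most the number $N_S$ of that link, up to polylogarithmic factors. The method needs only an upper and a lower curvature bound. On an arbitrary connected network it meets, in expectation and up to polylogarithmic factors, any link budgets that give every cut at least $N_S$. Conversely, every coordinate-free method needs $\Omega(N_S)-1$ vectors across a cut, in the worst case over zero padding and rotations of the two sides. For ridge regression with bounded features and condition number bound $\kappa$ on a square grid of $n$ nodes, the method sends $\widetilde O(n+n^{2/3}\kappa^{1/3})$ vectors per digit of accuracy. For smooth nonquadratic functions, a second method attains an analogous bound in which the spectra are replaced by known smoothness constants of the two sides. All results assume exact arithmetic.
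\end{abstract}

\noindent{\bf Key words.} decentralized optimization, conjugate gradient method, communication volume, multilevel preconditioning, cut bound, lower complexity bound

\section{INTRODUCTION}
We consider the problem
\begin{equation}\label{prob}
\min_{x\in\R^p}\;F(x):=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
on a connected undirected network $\mathcal G=(\V,\mathcal E)$ with $n\ge2$ nodes. Node $i$ has access to $f_i$ alone and can send messages to its neighbors. Each $f_i$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and $\kappa=L/\mu$.

The worst-case theory of \eqref{prob} mostly counts synchronous rounds. If each $\nabla f_i$ is $L$-Lipschitz and the gossip matrix has condition number $\kappa_g$, then $O(\sqrt{\kappa\kappa_g}\log(1/\epsilon))$ rounds suffice, and this is optimal on a worst-case network \cite{scaman,kovalev,ogt}. Asynchronous methods can reduce the number of link activations \cite{dadao}. These bounds see the objective only through its extreme curvatures.

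The conjugate gradient (CG) method depends on much more of the spectrum. In particular, a large isolated eigenvalue costs it one iteration \cite{axlind}. Wang, Wu and Zhang \cite{wwz} sought to bring the advantages of CG to networks. They proposed a decentralized CG method (NDCG) and a memoryless BFGS method (DMBFGS), in which each node draws its parameters from the curvature it observes. They compare methods by \emph{communication volume}, the total amount of data sent over all links. On quadratics with one large eigenvalue per node, DMBFGS proved more robust to the condition number than its competitors, although its iteration bound on general networks grows at least like $\kappa^2$. This suggests that communication is governed by the spectra held in different parts of the network.

We show how these spectra determine the traffic on each link. Our contributions are as follows.
\begin{itemize}
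\item[1.] For quadratic problems we define a spectral cut number $N_S$ and propose a linkwise CG method (LWCG). On a tree, every link carries $\widetilde O(N_S\log(1/\epsilon))$ vectors in expectation, where $S$ is its own cut (Theorem~\ref{thmcg}). The method is not told any of the numbers $N_S$.
\item[2.] For smooth nonquadratic problems we propose a linkwise accelerated gradient method (LWAG). Given the smoothness constants of the two sides of each link, it uses that link at the accelerated rate of the smoother side, up to one factor $\log(2\kappa)$ (Theorem~\ref{thmag}).
\item[3.] On an arbitrary network, any link budgets that satisfy these requirements on every cut can be met in expectation, up to polylogarithmic factors (Theorem~\ref{thmnet}).
\item[4.] For coordinate-free methods, which include ours and those of \cite{wwz}, $N_S$ cannot be replaced by a function of smaller order of the nonzero eigenvalues of the two sides. This remains true if scalars and all other communication are free (Theorem~\ref{thmlow}).
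\end{itemize}
Section~2 reviews related work, develops the two methods and proves these results. Section~3 evaluates the bounds on regression problems, and Section~4 concludes.

\subsection{Notation}
For $A\succeq0$, $\lambda_k(A)$ is the $k$-th largest eigenvalue, with $\lambda_k(A)=0$ for $k>p$. Norms are Euclidean or spectral. The minimizer of $F$ is $x^*$, and $F^*=F(x^*)$. An \emph{$\epsilon$-solution} is a point $x$ with $F(x)-F^*\le\epsilon(F(0)-F^*)$.

A \emph{cut} is a nonempty proper subset $S\subset\V$. Its complement is $S^c$, and $\partial S$ is the set of links leaving it. For link weights $c$ we write $c(\partial S)=\sum_{e\in\partial S}c_e$. Deleting a link of a tree leaves two \emph{sides}. In a rooted tree, $S_v$ consists of $v$ and its descendants, and $v'$ is the parent of $v$.

Throughout, $\epsilon,\eta\in(0,1/2]$ and $\Lambda=\ln(4np\kappa/\eta)$. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\Lambda$.

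\section{ALGORITHM DEVELOPMENT AND CONVERGENCE RESULTS}
We first fix the assumption, the cost model and three tools.

\begin{assum}\label{as}
Each $f_i$ is differentiable and $\mu$-strongly convex, and $\nabla F$ is $L$-Lipschitz. The nodes know $\mu$, $L$, $n$ and $p$.
\end{assum}

Put $h_i=(f_i-\frac\mu2\|\cdot\|^2)/n$ and $h_S=\sum_{i\in S}h_i$. Then each $h_i$ is convex and $F=\frac\mu2\|\cdot\|^2+h_\V$. Our proofs use only this representation, so relay nodes with $h_i=0$ may be added. In the \emph{quadratic case},
\[
h_i(x)=\tfrac12x\T A_ix-b_i\T x,\qquad A_i\succeq0,\qquad A_S=\sum_{i\in S}A_i .
\]

\begin{defin}\label{model}
A message is one vector of $\R^p$ together with $O(1)$ scalars. The load of a link is the number of messages that cross it. A method is coordinate-free if
\begin{itemize}
\item[1.] each node starts with the zero vector and obtains new vectors only from messages, linear combinations, gradients of its own function, and fresh standard Gaussian draws;
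\item[2.] vectors influence scalars and decisions only through inner products of vectors held by one node and through local function values.
\end{itemize}
Scalar computation and scalar randomization are unrestricted.
\end{defin}

The volume used in \cite{wwz} is $p$ times the sum of the loads. When started at zero, gradient tracking, NDCG, DMBFGS and randomized block Krylov methods are coordinate-free.

\begin{defin}
For $A\succeq0$ and a cut $S$, let
\[
N(A)=\min\{k\ge1:\lambda_k(A)\le\mu k^2\},\qquad N_S=\min\{N(A_S),N(A_{S^c})\}.
\]
\end{defin}

The number $N(A)$ is within a factor $2$ of $\min_{k\ge1}\{k+\sqrt{\lambda_k(A)/\mu}\}$. Hence the outlier bound \cite{axlind} says that CG solves a system with matrix $\mu I+A$ in $O(N(A)\log(1/\epsilon))$ iterations. Since $\lambda_k(A)\le\operatorname{tr}(A)/k$, we have
\begin{equation}\label{Nb}
N(A)\le1+\min\left\{(\|A\|/\mu)^{1/2},\;(\operatorname{tr}(A)/\mu)^{1/3},\;\operatorname{rank}A\right\}.
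\end{equation}

\begin{lemma}\label{bern}
Let $R_v\succeq0$, $\|R_v\|\le r$ and $\sum_vR_v\preceq B$. Let $\xi_v$ be independent Bernoulli variables of mean $q$, and put $B'=B+\sum_v(\xi_v/q-1)R_v$. For $\nu>0$ and $0<\delta\le1$, the relation
\[
(1-\delta)(B+\nu I)\preceq B'+\nu I\preceq(1+\delta)(B+\nu I)
\]
fails with probability at most $2p\exp(-\delta^2q\nu/(3r))$.
\end{lemma}
\begin{proof}
Put $W=(B+\nu I)^{-1/2}$ and $a=r/(q\nu)$. The matrices $Z_v=(\xi_v/q-1)WR_vW$ are independent and centered, with $\|Z_v\|\le a$ and $\sum_v\E Z_v^2\preceq a\sum_vWR_vW\preceq aI$. The matrix Bernstein inequality \cite{tropp} bounds the probability of $\|\sum_vZ_v\|>\delta$ by $2p\exp(-\frac{\delta^2/2}{a+a\delta/3})$.
\end{proof}

\begin{lemma}\label{cheb}
For $\chi>1$ and an integer $\beta\ge1$, there is a polynomial $s_\chi$ of degree $\beta-1$ with
$(1+\chi/\beta^2)^{-1}\le t\,s_\chi(t)\le1$ for all $t\in[1/\chi,1]$.
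\end{lemma}
\begin{proof}
Let $T_\beta$ be the Chebyshev polynomial, $\omega=\frac{\chi+1}{\chi-1}$ and $T=T_\beta(\omega)$. Define
$t\,s_\chi(t)=[T-T_\beta(\omega-(\omega+1)t)]/(T+1)$.
On $[1/\chi,1]$ this lies in $[\frac{T-1}{T+1},1]$. Convexity of $T_\beta$ on $[1,\infty)$ gives $T\ge1+2\beta^2/\chi$, so $\frac{T+1}{T-1}\le1+\chi/\beta^2$.
\end{proof}

An \emph{embedded tree} is a tree with at most $2n$ nodes whose leaves are the nodes of $\mathcal G$. Each inner node is simulated by a node of $\mathcal G$, and each tree link $a$ by a path $P_a$ of $\mathcal G$. The leaves on one side of $a$ form a cut $S(a)$. The next lemma states two published theorems, with tree nodes of degree two suppressed.

\begin{lemma}\label{embed}
{\rm(i) \cite{racke}} For any link weights $c>0$, there is a random embedded tree such that $\E\sum_{a:\,e\in P_a}c(\partial S(a))=O(\log n)\,c_e$ for every $e\in\mathcal E$.

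{\rm(ii) \cite{frt}} There is a random embedded tree such that $\E\sum_{a:\,e\in\partial S(a)}|P_a|=O(\log n)$ for every $e\in\mathcal E$.
\end{lemma}

\subsection{Some Literature Review On Communication Volume}
Two standard devices reduce the volume. The first is to run CG at one node and to form each matrix product along a spanning tree. Every tree link then carries $O(N(A_\V)\log(1/\epsilon))$ vectors, however little curvature lies behind it. Liu et al.\ \cite{liu} study the corresponding centralized complexity and obtain the exponent $1/3$ for bounded trace.

The second device is sampling. On a star with $L$-smooth local functions, accelerated variance reduction sends $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ vectors \cite{katyusha}. This bound does not improve when the eigenvalues decay. On a sparse network, each sample must also be routed over several links.

Gradient sliding evaluates two terms of a sum at separate rates \cite{sliding}. Arjevani and Shamir \cite{as} bound the rounds needed by two parties from below. Tyurin \cite{tyurin} uses minimum cuts to study optimization under bandwidth constraints. We are not aware of an earlier bound that depends on the spectra on the two sides of each cut.

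If each side of a cut were a single machine, the easier side could send its $N_S$ leading eigenvectors. Preconditioned CG would then finish in $O(N_S\log(1/\epsilon))$ exchanges. In a network this cannot be done directly. A large eigenvalue of $A_S$ may be a sum of many small contributions, so that no node sees it. Moreover, a product with $A_S$ uses links inside $S$ whose own cut numbers may be far smaller than $N_S$. We are led to the following question.
{\it Can one method serve all cuts at once, each at the cost it would have if all other communication were free?}

\subsection{Linkwise CG Method}
In this subsection the problem is quadratic and the network is a tree. We build approximations of $A_\V+\nu I$ for growing $\nu$ that use fewer and fewer links. Once a subtree is easy at the current scale, it hands a low-rank part of its matrix to its parent. The remainder is kept only with small probability.

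The low-rank parts are randomized Nystr\"om approximations \cite{hmt,ftu}. The levels are combined by the polynomial recursion of Axelsson and Vassilevski \cite{amli}. Chains of sampled preconditioners are also familiar from centralized solvers \cite{st,dmy}. The new part is a chain that respects the budget of every link.

\medskip\noindent{\bf The test.} Let $B\succeq0$ be available through products, and fix an integer $m$. The procedure $\mathrm{TEST}(B,k,\ell)$ draws a $p\times\min\{k,p\}$ Gaussian matrix $\Omega$ and a uniform unit vector $u$. It forms
\[
Y=B^m\Omega,\qquad K=BY(Y\T BY)^{+}Y\T B,
\]
and it \emph{accepts} if $\|(B-K)^mu\|\le(2\ell)^m$. Otherwise it \emph{rejects}. The test uses $O(km)$ products with $B$, and $K$ is stored as $ZZ\T$, where $Z$ has at most $k$ columns. We call the test \emph{correct} if it accepts and $\|B-K\|\le4\ell$, or if it rejects and $\lambda_{k+1}(B)>\ell$.

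\medskip\noindent{\bf The levels.} For a sufficiently large absolute constant $C$, set
\[
m=\lceil C\Lambda\rceil,\qquad\beta=\lceil C\Lambda^3\rceil,\qquad\nu_j=\mu\beta^{2j},\qquad q=\frac1{2\beta},\qquad\delta=\frac1{2J},
\]
where $J$ is the least positive integer with $\nu_J\ge L$. Note that $J=O(\Lambda)$.

Level $j$ has a connected \emph{core} $C_j\subseteq\V$ and a root $r_j\in C_j$. A link of $C_j$ is a link with both ends in $C_j$. Each core node stores a positive semidefinite matrix and may have \emph{branches} attached to it. A branch is a matrix $R\succeq0$ together with a set of links outside the core. The node obtains a product $Rd$ at the cost of two messages on each of these links. Different branches of one level have disjoint link sets. The links of the core and of the branches are called \emph{active}.

Let $S$ be $\V$ or a side of a link of $C_j$. We write $B_S^j$ for the sum of the stored matrices and branches of the core nodes in $S$. A product with $B^j_S$ costs two messages on each active link inside $S$.

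\medskip\noindent{\bf The search.} Root the tree at $r_j$. To test a core node $v\ne r_j$ means that $v$ runs $\mathrm{TEST}(B^j_{S_v},\beta^j,3\nu_j)$, which produces a matrix $K_v$. Testing every node would overload long paths, so we bisect along heavy paths \cite{sleator}.

The procedure $\mathrm{SEARCH}(v_1)$ follows the path $v_1,\dots,v_t$ that always descends to the core child with the most core descendants, until none is left. It regards a dummy $v_0$ as rejected and a dummy $v_{t+1}$ as accepted. By bisection it finds an index $a$ such that $v_a$ is rejected and $v_{a+1}$ is accepted. If $a<t$, it \emph{selects} $v_{a+1}$. It then calls itself on every core child of $v_1,\dots,v_a$ that is off the path.

\medskip\noindent{\bf The preconditioner.} Put $M_j=B^j_\V+\nu_jI$, so that $M_0=\nabla^2F$. Starting from $\chi_J=4$ and $H_J=I/(4\nu_J)$, define
\begin{equation}\label{prec}
\chi_j=\frac{1+\delta}{1-\delta}(\chi_{j+1}+\beta^2),\qquad
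H_j=(1-\delta)\,s_{\chi_{j+1}}(H_{j+1}M_{j+1})\,H_{j+1}.
\end{equation}
The method is given in Alg.~\ref{algcg}. The nodes retain the data of all levels.

\begin{algorithm}[htb]
\caption{LWCG on a tree}\label{algcg}
\begin{enumerate}
\item Set $C_0=\V$ and choose any $r_0$. Node $i$ stores $A_i$, and there are no branches. For $j=0,\dots,J-1$, build level $j+1$ from a copy of level $j$ by Steps 2--5.
\item Root the tree at $r_j$ and call SEARCH on each core child of $r_j$.
\item Each selected node $v$ sends $K_v$ to $v'$, which adds it to its stored matrix. Attach $B^j_{S_v}-K_v$ to $v'$ as a branch, replacing the branches inside $S_v$. Its links are $\{v,v'\}$ and the active links inside $S_v$. Remove the selected sets $S_v$ from $C_j$ to obtain $C_{j+1}$.
\item Independently for every branch, old or new, multiply its matrix by $1/q$ with probability $q$, and delete the branch otherwise.
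\item Let $r_{j+1}$ be a node of $C_{j+1}$ with no child in $C_{j+1}$.
\item After the last level, gather $b=\sum_ib_i$ at $r_0$. Starting from zero, run $\lceil\sqrt{\chi_0}\ln(4/\epsilon)\rceil$ CG iterations on $M_0x=b$ with preconditioner $H_0$, stopping at a breakdown. Broadcast the result.
\end{enumerate}
\end{algorithm}

\subsubsection{Convergence of LWCG}
\begin{lemma}\label{test}
The test always gives $0\preceq K\preceq B$. For $\zeta\in(0,1)$, it is correct with probability at least $1-\zeta$ if $m$ exceeds a suitable absolute multiple of $\ln(2p/\zeta)$.
\end{lemma}
\begin{proof}
We follow \cite{hmt}. Put $X=B^{m+1/2}$ and let $P$ be the orthogonal projector onto the range of $X\Omega$. Then $K=B^{1/2}PB^{1/2}$, which proves the first claim. If $k\ge p$, then $K=B$ almost surely.

Let $k<p$, let $U$ hold the $k$ leading eigenvectors of $B$, and put $\Omega_1=U\T\Omega$. A unit vector $w$ with $Pw=0$ satisfies $w\T X=w\T X(I-\Omega\Omega_1^{-1}U\T)$. The range of the last factor is orthogonal to $U$. With Jensen's inequality we obtain
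\[
(w\T Bw)^{2m+1}\le\|Xw\|^2\le\lambda_{k+1}(B)^{2m+1}\left(1+\|\Omega\|\|\Omega_1^{-1}\|\right)^2 .
\]
The maximum of $w\T Bw$ over these $w$ is $\|B-K\|$.

We have $\E\|\Omega\|_F^2\le p^2$, and the norm of each row of $\Omega_1^{-1}$ is distributed as $1/|g|$ with $g$ standard normal. So with probability $1-\zeta/2$, the last parenthesis is at most a fixed power of $2p/\zeta$. In that case $\|B-K\|\le2\lambda_{k+1}(B)$, and rejection implies $\lambda_{k+1}(B)>\ell$.

Finally, if $\|B-K\|>4\ell$, acceptance requires the component of $u$ along a leading eigenvector of $B-K$ to be smaller than $2^{-m}$. This has probability at most $\sqrt p\,2^{-m}\le\zeta/2$.
\end{proof}

\begin{lemma}\label{good}
With probability at least $1-\eta/\kappa$, all tests are correct and
\begin{equation}\label{sand}
(1-\delta)(B^j_S+\nu_{j+1}I)\preceq B^{j+1}_S+\nu_{j+1}I\preceq(1+\delta)(B^j_S+\nu_{j+1}I)
\end{equation}
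whenever $j<J$ and $S$ is $\V$ or a side of a link of $C_{j+1}$. On this event,
\begin{equation}\label{dom}
B^j_S\preceq2A_S+\nu_jI
\end{equation}
whenever $j\le J$ and $S$ is $\V$ or a side of a link of $C_j$.
\end{lemma}
\begin{proof}
Suppose that all tests so far are correct. Just before Step 4 of stage $j$, every branch has norm at most $12\nu_j$. For new branches this follows from correctness. For old ones it follows by induction, since $12\nu_{j-1}/q\le12\nu_j$.

A selected set $S_v$ and the node $v'$ lie on the same side of every link of $C_{j+1}$. Hence Step 3 does not change the sums in \eqref{sand}. All their summands are positive semidefinite. Lemma~\ref{bern}, applied conditionally on the past, shows that each relation \eqref{sand} fails with probability at most $2p\exp(-\delta^2\beta/72)$.

There are at most $nJ$ tests and $2nJ$ such relations. For large $C$, each fails with probability at most $\eta/(3nJ\kappa)$, and the first claim follows.

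The upper bound in \eqref{sand} gives $B^j_S+\nu_jI\preceq(1+\delta)^j(A_S+\nu_jI)$ by induction, because the cores are nested and $\nu_j$ increases. Since $(1+\delta)^J\le2$, we obtain \eqref{dom}.
\end{proof}

The next lemma shows that the losses of the levels add. A constant factor lost at each level would not give a polylogarithmic bound.

\begin{lemma}\label{cond}
We have $\chi_0=O(J\beta^2)$. On the event of Lemma~\ref{good}, $\chi_j^{-1}M_j^{-1}\preceq H_j\preceq M_j^{-1}$ for all $j$.
\end{lemma}
\begin{proof}
Since $(\frac{1+\delta}{1-\delta})^J\le4$, we have $\chi_0\le4(4+J\beta^2)$. By \eqref{dom}, $\nu_JI\preceq M_J\preceq4\nu_JI$, which is the claim for $j=J$. Assume it for $j+1$. The matrix $H_j$ is symmetric, and Lemma~\ref{cheb} gives
\[
\frac{1-\delta}{1+\chi_{j+1}/\beta^2}\,M_{j+1}^{-1}\preceq H_j\preceq(1-\delta)M_{j+1}^{-1}.
\]
By \eqref{sand}, $(1-\delta)M_j\preceq M_{j+1}\preceq(1+\delta)\beta^2M_j$. Inverting this relation gives the claim for $j$.
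\end{proof}

\begin{lemma}\label{leave}
On the event of Lemma~\ref{good}, let the link $e$ have a side $S$ with $N(A_S)\le\beta^j$, where $j+2\le J$. Then $e$ is not a link of $C_{j+2}$.
\end{lemma}
\begin{proof}
Consider a stage $s\ge j$, with the tree rooted at $r_s$. If a tested node $v$ has $S_v\subseteq S$, then \eqref{dom} and $A_{S_v}\preceq A_S$ give
\[
\lambda_{\beta^s+1}(B^s_{S_v})\le2\lambda_{\beta^s}(A_S)+\nu_s\le3\nu_s .
\]
So $v$ is not rejected. On the other hand, SEARCH leaves a node $u\ne r_s$ in the core only if $S_u$ contains a rejected node. Therefore
\begin{equation}\label{notin}
S_u\not\subseteq S\qquad\text{for all }u\in C_{s+1}\setminus\{r_s\}.
\end{equation}
If $r_s\notin S$, then $S=S_u$ for the lower end $u$ of $e$. By \eqref{notin}, $e$ is then not a link of $C_{s+1}$.

Now suppose that $e$ is a link of $C_{j+1}$, since otherwise we are done. Then $r_{j+1}\ne r_j$. With the tree rooted at $r_j$, the connected set $S_{r_{j+1}}$ contains no link of $C_{j+1}$, so it lies on one side of $e$. By \eqref{notin} this side is $S^c$. Thus $r_{j+1}\notin S$, and the previous paragraph applies with $s=j+1$.
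\end{proof}

\begin{theorem}\label{thmcg}
Suppose that Assumption~\ref{as} holds, the problem is quadratic and the network is a tree. Then LWCG is coordinate-free and delivers an $\epsilon$-solution to all nodes with probability at least $1-\eta$. Every link $e$, with sides $S$ and $S^c$, satisfies
\[
\E\operatorname{load}(e)=O\left(\Lambda^{10}\,N_S\,\log(1/\epsilon)\right).
\]
\end{theorem}
\begin{proof}
All operations are of the kinds listed in Definition~\ref{model}. On the event of Lemma~\ref{good}, the preconditioned system has condition number at most $\chi_0$. Then $t$ CG iterations multiply $F-F^*$ by at most $4\exp(-4t/\sqrt{\chi_0})$, which proves the accuracy claim.

We next count the messages of the construction. The core ancestors of a link lie on $O(\log n)$ heavy paths, and each path has $O(\log n)$ tested nodes. Hence stage $s$ sends $O(\beta^sm\log^2n)$ messages over each link active at level $s$, and none over other links. This also covers the transfer of $K_v$ and the control messages for subtree sizes, bisection and the new root.

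To apply $H_s$ for $s<J$, the node $r_s$ sends its vector through $C_{s+1}$ to $r_{s+1}$. That node evaluates \eqref{prec} with $\beta$ applications of $H_{s+1}$ and $\beta-1$ products with $M_{s+1}$, and returns the result. Thus the level-$s$ work of one CG iteration puts at most $2\beta^s$ messages on each link active at level $s$. Altogether,
\[
\operatorname{load}(e)=O\left(\Lambda^3+\beta\sqrt J\log(1/\epsilon)\right)W_e,\qquad
W_e=\sum_{s=0}^J\beta^s\,\mathbf 1\{e\text{ is active at level }s\}.
\]

Let $j\ge0$ be least with $\beta^j\ge N_S$. A link outside the core stays active only if its branch survives Step 4, and an inactive link never returns. The core $C_{j+2}$ is fixed before the coins of stage $j+1$ are tossed. Hence, for $j+2\le s\le J$,
\[
\Pr(e\text{ is not a link of }C_{j+2}\text{ and is active at level }s)\le q^{\,s-j-1}.
\]
By Lemmas~\ref{good} and~\ref{leave} and the bound $\beta^J\le\beta\sqrt\kappa$,
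\[
\E W_e\le2\beta^{j+1}+\beta^{j+1}\sum_{i\ge1}(\beta q)^i+2\beta^J\eta/\kappa\le4\beta^{j+1}\le4\beta^2N_S .
\]
The theorem follows because $\beta^3\sqrt J=O(\Lambda^{10})$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Since $N_S\le N(A_\V)$, the bound is never worse than that of CG along the tree, apart from logarithms.
\item[(b)] The power of $\Lambda$ has not been optimized, and we do not claim that these parameters are practical.
\item[(c)] LWCG uses only messages between neighbors, but it is not a gossip iteration. The roots run the recurrences, and nodes store the low-rank factors they receive. We bound traffic and make no claim about latency.
\end{itemize}
\end{remark}

\subsection{Linkwise Accelerated Gradient Method}
We now allow nonquadratic functions, still on a tree. Let
\[
D_S(x,w)=h_S(x)-h_S(w)-\langle\nabla h_S(w),x-w\rangle,
\]
and define $D_F$ in the same way for $F$. Let $L_S$ be the least Lipschitz constant of $\nabla h_S$. It is finite and increases with $S$, because $0\le D_S\le D_{S'}\le D_F$ for $S\subseteq S'$. It can be much smaller than $\sum_{i\in S}L_{\{i\}}$. Put
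\[
\widehat N_S=1+\sqrt{\min\{L_S,L_{S^c}\}/\mu}.
\]
In this subsection the constants $L_S$ of the sides of the tree links are assumed known.

Call a side $S$ heavy if $L_S>L_{S^c}$. Two disjoint heavy sides $S,S'$ would give $L_S>L_{S^c}\ge L_{S'}>L_{S'^c}\ge L_S$. So the heavy sides intersect pairwise, and, being subtrees, they have a common node $r$. We root the tree at $r$. Then $\ell_v:=\mu+L_{S_v}$ satisfies $\sqrt{\ell_v/\mu}\le\widehat N_{S_v}$ for all $v\ne r$.

For $\nu>0$, put $\pi_r=1$ and $\pi_v=\min\{1,(\ell_v/\nu)^{2/3}\}$. The root issues a pair $(x,y)$. A node that has the pair forwards it to each child $v$ independently with probability $\pi_v/\pi_{v'}$. The replies are summed on the way back and give
\[
G_\nu(x,y)=\mu(x-y)+\sum_{i\text{ reached}}\frac{\nabla h_i(x)-\nabla h_i(y)}{\pi_i}.
\]
The link above $v$ is used with probability $\pi_v$, and then carries three messages.

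Alg.~\ref{algag} uses this estimator on all time scales. Its nested snapshots come from \cite{snvrg}, and the pull toward snapshots comes from \cite{katyusha}. We now set $J=\lceil\log_4\kappa\rceil$ and
\[
\theta_j=2^{-j-1}\ \ (j<J),\qquad\theta_J=2^{-J},\qquad\alpha=\frac1{64L},\qquad\tau=\sqrt{\alpha\mu},\qquad t_j=2^j\lfloor t/2^j\rfloor .
\]

\begin{algorithm}[htb]
\caption{LWAG at the root $r$}\label{algag}
\begin{enumerate}
\item Set $y^0=z^0=0$. For $t=0,\dots,T-1$, perform Steps 2--4.
\item Put $\bar y=\sum_{j=0}^J\theta_jy^{t_j}$, $\bar z=\sum_{j=0}^J\theta_jz^{t_j}$ and $x^t=(\bar y+\tau\bar z)/(1+\tau)$.
\item Put $w_0=x^t$ and $w_j=y^{t_j}$ for $j\ge1$. For each $j$ such that $2^j$ divides $t$, recompute $g_j$. Here $g_j=G_{L\theta_j^2}(w_j,w_{j+1})$ with fresh randomness for $j<J$, and $g_J=\nabla F(w_J)$.
\item With $g=\sum_jg_j$, set $y^{t+1}=x^t-\alpha g$ and $z^{t+1}=(1-\tau)\bar z+\tau x^t-(\tau/\mu)g$.
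\item Broadcast $y^T$.
\end{enumerate}
\end{algorithm}

\subsubsection{Convergence of LWAG}
\begin{lemma}\label{var}
The estimator $G_\nu(x,y)$ has mean $\nabla F(x)-\nabla F(y)$. For every $w$, its mean squared error is at most $8\nu\,(D_F(x,w)+D_F(y,w))$.
\end{lemma}
\begin{proof}
Node $i$ is reached with probability $\pi_i$, which gives the mean. Two nodes $i,k$ with lowest common ancestor $u$ are both reached with probability $\pi_i\pi_k/\pi_u$. Telescoping $1/\pi_u-1$ along the path from $r$ to $u$ shows that the mean squared error equals
\[
\sum_{v\ne r}\left(\frac1{\pi_v}-\frac1{\pi_{v'}}\right)\|\nabla h_{S_v}(x)-\nabla h_{S_v}(y)\|^2 .
\]
By convexity and smoothness, the squared norm is at most $4\ell_v(D_{S_v}(x,w)+D_{S_v}(y,w))$. A nonzero term has $\pi_v<1$, and so $\ell_v=\nu\pi_v^{3/2}$. Along any path from the root we therefore have
\[
\sum_v\ell_v\left(\frac1{\pi_v}-\frac1{\pi_{v'}}\right)\le\nu\int_1^\infty s^{-3/2}\,ds=2\nu .
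\]
Writing $D_{S_v}=\sum_{i\in S_v}D_{\{i\}}$ and exchanging the sums completes the proof.
\end{proof}

\begin{lemma}\label{step}
The potential $P^t=F(y^t)-F^*+\frac\mu2\|z^t-x^*\|^2$ satisfies
$\E P^{t+1}\le(1-\tau)\sum_j\theta_j\E P^{t_j}$.
\end{lemma}
\begin{proof}
Write $x=x^t$, $u=(1-\tau)\bar z+\tau x$ and $D_j=D_F(y^{t_j},x)$. Then $x=(1-\tau)\bar y+\tau u$. Let $\xi_j$ be the sampling error of $g_j$, so that $\xi:=g-\nabla F(x)=\sum_{j<J}\xi_j$. Smoothness and $\tau^2/\mu=\alpha$ give
\[
P^{t+1}\le F(x)-F^*+\tfrac\mu2\|u-x^*\|^2-\tau\langle g,u-x^*\rangle+\alpha\langle\xi,g\rangle-\tfrac\alpha2(1-L\alpha)\|g\|^2 .
\]
The last two terms sum to at most $\alpha\|\xi\|^2$.

Since $-\tau(u-x^*)=(1-\tau)(\bar y-x)+\tau(x^*-x)$, strong convexity gives
\[
F(x)-F^*-\tau\langle\nabla F(x),u-x^*\rangle\le(1-\tau)\sum_j\theta_j\left(F(y^{t_j})-F^*-D_j\right)-\tfrac{\tau\mu}2\|x-x^*\|^2 .
\]
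As $u$ is a convex combination of $x$ and the points $z^{t_j}$,
\[
\|u-x^*\|^2\le(1-\tau)\sum_j\theta_j\left(\|z^{t_j}-x^*\|^2-\|z^{t_j}-u\|^2\right)+\tau\|x-x^*\|^2 .
\]
Together these yield
\begin{equation}\label{one}
P^{t+1}\le(1-\tau)\sum_j\theta_j\left(P^{t_j}-D_j-\tfrac\mu2\|z^{t_j}-u\|^2\right)-\tau\langle\xi,u-x^*\rangle+\alpha\|\xi\|^2 .
\end{equation}

The error $\xi_j$ is drawn after $z^{t_j}$ is known, so $\E\langle\xi_j,z^{t_j}-x^*\rangle=0$. Young's inequality gives
\[
-\tau\langle\xi_j,u-z^{t_j}\rangle\le(1-\tau)\theta_j\tfrac\mu2\|z^{t_j}-u\|^2+\alpha\|\xi_j\|^2/\theta_j,
\]
and the Cauchy--Schwarz inequality gives $\|\xi\|^2\le\sum_{j<J}\|\xi_j\|^2/\theta_j$.

Lemma~\ref{var} bounds the conditional variance of $\xi_j$ for all $w$ at once. We may therefore take $w=x$ and obtain $\E\|\xi_j\|^2\le8L\theta_j^2\,\E(D_j+D_{j+1})$. For $j=0$ this uses $D_F(w_0,x)=0\le D_0$. Since $\theta_j\le2\theta_{j+1}$ and $\tau\le1/8$,
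\[
2\alpha\sum_{j<J}\frac{\E\|\xi_j\|^2}{\theta_j}\le48\alpha L\sum_j\theta_j\E D_j\le(1-\tau)\sum_j\theta_j\E D_j .
\]
Taking expectations in \eqref{one} proves the lemma.
\end{proof}

\begin{theorem}\label{thmag}
Suppose that Assumption~\ref{as} holds on a tree and that the constants $L_S$ of its sides are known. Let $T=\lceil(J+2)\tau^{-1}\ln(2/\epsilon)\rceil$. Then LWAG gives $\E F(y^T)-F^*\le\epsilon(F(0)-F^*)$, and every link $e$, with sides $S$ and $S^c$, satisfies
\[
\E\operatorname{load}(e)=O\left(\log(2\kappa)\,\widehat N_S\,\log(1/\epsilon)\right).
\]
\end{theorem}
\begin{proof}
Put $\rho=\tau/(J+2)$. Then $\rho2^J\le1$, so
\[
(1-\tau)\sum_j\theta_j\exp(\rho2^j)\le(1-\tau)\Big(1+2\rho\sum_j\theta_j2^j\Big)=1-\tau^2 .
\]
Since $t+1-t_j\le2^j$, Lemma~\ref{step} gives $\E P^t\le\exp(-\rho t)P^0$ by induction. Also $P^0\le2(F(0)-F^*)$, which proves the accuracy claim.

As $T\ge2^J$, the vector $g_j$ is computed at most $2T/2^j$ times. Apart from the broadcast, the expected load of the link above $v$ is at most
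\[
6T\Big(2^{-J}+\sum_{j<J}2^{-j}\min\{1,(4^{j+1}\ell_v/L)^{2/3}\}\Big)=O\big(T\sqrt{\ell_v/L}\big).
\]
Here $2^{-J}\le\sqrt{\ell_v/L}$, and the terms of the sum decay geometrically on both sides of $2^j=\sqrt{L/\ell_v}$. The claim follows from $\sqrt{\ell_v/\mu}\le\widehat N_{S_v}$.
\end{proof}

\subsection{Arbitrary Networks}
We pass from trees to graphs as in oblivious network design \cite{ghr,racke}. The tree is drawn in advance, without reference to the functions, and this preparation is not counted.

\begin{theorem}\label{thmnet}
Suppose that Assumption~\ref{as} holds and that the problem is quadratic.
\begin{itemize}
\item[(i)] For any link weights $c>0$, LWCG on the tree of Lemma~\ref{embed}(i) satisfies
\[
\E\operatorname{load}(e)=O\left(\Lambda^{11}\log(1/\epsilon)\right)\,c_e\,\max_S\frac{N_S}{c(\partial S)}\qquad\text{for every }e\in\mathcal E .
\]
\item[(ii)] LWCG on the tree of Lemma~\ref{embed}(ii) satisfies
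\[
\E\sum_e\operatorname{load}(e)=O\left(\Lambda^{11}\log(1/\epsilon)\right)\min\Big\{\sum_ec_e:\ c\ge0,\ c(\partial S)\ge N_S\text{ for all cuts }S\Big\}.
\]
\end{itemize}
For nonquadratic functions, if the constants $L_S$ of the drawn tree are known, LWAG satisfies both bounds with $\widehat N_S$ in place of $N_S$ and $\log n\,\log(2\kappa)$ in place of $\Lambda^{11}$. The accuracy guarantees are unchanged.
\end{theorem}
\begin{proof}
Give the inner nodes the zero function. By Theorem~\ref{thmcg}, a tree link $a$ has expected load at most $\gamma N_{S(a)}$, where $\gamma=O(\Lambda^{10}\log(1/\epsilon))$.

Let $\Phi$ be the maximum in (i). The expected load of $e$ is at most $\gamma\Phi\,\E\sum_{a:\,e\in P_a}c(\partial S(a))$, and Lemma~\ref{embed}(i) applies.

In (ii), let $c$ be feasible. The expected total load is at most
\[
\gamma\,\E\sum_a|P_a|\,c(\partial S(a))=\gamma\sum_ec_e\,\E\sum_{a:\,e\in\partial S(a)}|P_a|,
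\]
and Lemma~\ref{embed}(ii) applies. For LWAG, use Theorem~\ref{thmag} instead.
\end{proof}

\subsection{A Lower Bound For Every Cut}
A particular instance may be easier than its spectra suggest, for example when all $b_i$ vanish. We therefore fix the spectra and vary the relative position of the two sides. An \emph{$S$-rotation} of $(A_i)$ is an instance obtained as follows. Pad all $A_i$ with the same number, at most $p$, of zero rows and columns. Conjugate the matrices in $S$ by one orthogonal matrix and those in $S^c$ by another. Then choose any vectors $b_i$. This preserves the nonzero eigenvalues of every node and of both sides, and hence $N_S$.

As in \cite{bhsw}, the proof uses the randomness that remains in a matrix after adaptive products. We show that solving the problem would reveal the determinant of a random orthogonal matrix.

\begin{theorem}\label{thmlow}
There is an absolute constant $c_0>0$ with the following property. Fix a network, $\mu>0$, matrices $A_i\succeq0$ and a cut $S$. Suppose that a coordinate-free method outputs, at some node, a $\frac12$-solution of every $S$-rotation with probability at least $\frac12$. Then on some $S$-rotation it sends at least $c_0N_S-1$ vectors across $\partial S$ in expectation. This holds even if scalars, and all messages within each side, are free.
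\end{theorem}
\begin{proof}
Put $\ell=\mu(N_S-1)^2$, and let $k$ be the largest even integer not exceeding $(N_S-1)/8000$. If $k<4$, the claim is trivial for small $c_0$. Otherwise $k\le p$, and the $k$ leading eigenvalues of both $A_S$ and $A_{S^c}$ exceed $\ell$.

\emph{The instance.} Pad with $k$ zeros and write $x=(x_1,x_2,x_3)\in\R^k\times\R^k\times\R^{p-k}$. Rotate each side so that its $k$ leading eigenvectors span $\{(u,-u,0)\}$ and the padded directions span $\{(u,u,0)\}$. Then replace each matrix $A_i$ of $S^c$ by $QA_iQ\T$, where $Q=\operatorname{diag}(I,U,I)$ and $U$ is a Haar orthogonal $k\times k$ matrix. One node of $S$ receives $b=(0,e_1,0)$, and the other linear terms vanish.

The Hessian $M$ of $F$ satisfies
\begin{align}
x\T Mx&\ge\mu\|x\|^2+\tfrac\ell2\|x_1-x_2\|^2+\tfrac\ell2\|x_1-U\T x_2\|^2\notag\\
&\ge\mu\|x_2\|^2+\tfrac\ell4\|(I-U\T)x_2\|^2 .\label{Mlow}
\end{align}
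Also $F(0)=0$ and $-2F^*=b\T M^{-1}b$. Let $\mathcal A$ be the event that at most $k-2$ vectors cross the cut and the output $\hat x$ satisfies $-2F(\hat x)\ge1/(400\mu k)$.

\emph{The event $\mathcal A$ is independent of $\det U$.} Represent each vector $v$ held in $S^c$ by $Q\T v$. In these coordinates no operation within either side depends on $U$, because Gaussian draws are rotation invariant. Each vector that crosses the cut requires one product with $U$ or $U\T$. One more product determines $F(\hat x)$. Thus $\mathcal A$ is decided by independent randomness and at most $k-1$ adaptive products.

Given these data, $U$ is uniform among the orthogonal matrices with a prescribed action on a subspace of dimension less than $k$. Right multiplication by a reflection that fixes this subspace preserves the conditional law and changes the sign of $\det U$. This proves the independence.

\emph{The case $\det U=1$.} The eigenvalues of $U$ form $k/2$ pairs $\exp(\pm\mathrm i\vartheta)$. The angles $\vartheta\in[0,\pi]$ have intensity
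$\frac1\pi+\frac2\pi\sum_{j=1}^{k/2-1}\cos^2(j\vartheta)\le\frac k\pi$; see \cite[Chapter 3]{meckes}. The last quadratic form in \eqref{Mlow} has the eigenvalues $\mu+\ell\sin^2(\vartheta/2)$, each twice. By invariance under conjugation,
\[
\E\left[b\T M^{-1}b\mid\det U=1\right]\le\frac2\pi\int_0^\pi\frac{d\vartheta}{\mu+\ell\sin^2(\vartheta/2)}=\frac2{\sqrt{\mu(\mu+\ell)}}\le\frac1{4000\mu k}.
\]
Since $-2F(\hat x)\le b\T M^{-1}b$, Markov's inequality and the independence give $\Pr(\mathcal A)\le0.1$.

\emph{The case $\det U=-1$.} As $k$ is even, $U$ has the eigenvalue $1$. Let $w$ be a random unit vector of this eigenspace. By invariance under conjugation, $w$ is uniform on the sphere. So $w_1^2\ge1/(100k)$ with probability at least $0.9$.

The vector $(w,w,0)/\sqrt2$ is an eigenvector of $M$ with eigenvalue $\mu$, and hence $b\T M^{-1}b\ge w_1^2/(2\mu)$. A $\frac12$-solution satisfies $-2F(\hat x)\ge\frac12b\T M^{-1}b$. Therefore $-2F(\hat x)\ge1/(400\mu k)$ with conditional probability at least $0.4$.

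The event $\mathcal A$ still has probability at most $0.1$. So at least $k-1$ vectors cross the cut with conditional probability at least $0.3$. For some fixed $U$, their expected number is at least $0.3(k-1)$, which proves the theorem.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] Apply Theorem~\ref{thmlow} to a cut that attains the maximum in Theorem~\ref{thmnet}(i). On some $S$-rotation, some link $e$ then has expected load at least $c_e(c_0N_S-1)/c(\partial S)$. In this sense the two theorems match up to polylogarithmic factors at constant accuracy.
\item[(b)] Quadratics whose largest eigenvalues have high multiplicity satisfy $N_S\ge\widehat N_S/2$. So $\widehat N_S$ also has the right order when only $L_S$ and $L_{S^c}$ are prescribed and the dimension is large.
\item[(c)] Methods that use common coordinates to compress or sketch vectors are outside Definition~\ref{model}. The lower bound does not cover them.
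\end{itemize}
\end{remark}

\section{EXAMPLES}
We evaluate the bounds analytically. No numerical experiments are reported.

\subsection{Quadratics with one large eigenvalue per node}
In the quadratic test problems of \cite{wwz}, each local Hessian has one eigenvalue $\kappa$ and all others in $[1,2]$. With $\mu=1$, the matrix $A_S$ is the sum of a matrix of norm at most $1$ and a matrix of rank at most $|S|$. Hence $N_S\le1+\min\{|S|,|S^c|\}$. If the nodes share the stiff direction, then $N_S\le2$. In both cases the load bounds of LWCG depend only polylogarithmically on $\kappa$. The robustness observed for DMBFGS can therefore be guaranteed, although by a different method.

\subsection{Ridge and logistic regression}
Let
\[
f_i(x)=\frac1{2n_i}\sum_{j=1}^{n_i}(a_{ij}\T x-y_{ij})^2+\frac\mu2\|x\|^2,\qquad\|a_{ij}\|^2\le L-\mu,
\]
with no relation assumed between the data of different nodes. Then $\operatorname{tr}A_S\le L|S|/n$, and \eqref{Nb} gives $N_S\le1+(\kappa|S|/n)^{1/3}$.

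On a square grid, use the embedded tree obtained by repeated quartering. At height $i$ it has $O(n/4^i)$ links. Each is simulated by a path of length $O(2^i)$ and cuts off $O(4^i)$ nodes. Since
\[
\sum_{i\ge0}n2^{-i}\left(1+(\kappa4^i/n)^{1/3}\right)=O\left(n+n^{2/3}\kappa^{1/3}\right),
\]
Theorem~\ref{thmcg} bounds the expected number of vectors by $\widetilde O((n+n^{2/3}\kappa^{1/3})\log(1/\epsilon))$. The table compares the upper bounds, with logarithms omitted.

\begin{center}
\begin{tabular}{l|c|c}
\hline
Method & Vectors sent & At $\kappa=n^3$\\
\hline
Optimal gossip methods \cite{scaman,kovalev,ogt} & $n^{3/2}\kappa^{1/2}$ & $n^3$\\
CG along a spanning tree & $n\kappa^{1/3}$ & $n^2$\\
Variance reduction \cite{katyusha}, even on a star & $n+n^{1/2}\kappa^{1/2}$ & $n^2$\\
LWCG & $n+n^{2/3}\kappa^{1/3}$ & $n^{5/3}$\\
\hline
\end{tabular}
\end{center}

With the logistic loss in place of the squared loss, the same trace bound holds for the Hessians at every point. Each Newton system of regularized logistic regression can therefore be solved within the same volume.

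\section{CONCLUSIONS}
For quadratic problems, the CG outlier bound of the easier side of a cut measures the communication that the cut requires. It is necessary for coordinate-free methods in the worst case over padding and rotations of the sides. LWCG attains it on all links of a tree at once, in expectation and up to polylogarithmic factors, without knowing the spectra. On arbitrary networks, the resulting cut conditions are sufficient in the same sense. For nonquadratic problems we proved the corresponding statement for known smoothness constants. Whether outlying curvature can also be exploited link by link for such problems remains open.

\begin{thebibliography}{99}\small
\bibitem{katyusha} Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, J. Mach. Learn. Res., 18 (2018).
\bibitem{as} Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS, 2015.
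\bibitem{axlind} O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math., 48 (1986).
\bibitem{amli} O. Axelsson and P. S. Vassilevski, Algebraic multilevel preconditioning methods I, Numer. Math., 56 (1989).
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT, 2020.
\bibitem{dmy} M. Derezi\'nski, C. Musco and J. Yang, Faster linear systems and matrix norm approximation via multi-level sketched preconditioning, SODA, 2025.
\bibitem{frt} J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci., 69 (2004).
\bibitem{ftu} Z. Frangella, J. A. Tropp and M. Udell, Randomized Nystr\"om preconditioning, SIAM J. Matrix Anal. Appl., 44 (2023).
\bibitem{ghr} A. Gupta, M. T. Hajiaghayi and H. R\"acke, Oblivious network design, SODA, 2006.
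\bibitem{hmt} N. Halko, P. G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev., 53 (2011).
\bibitem{kovalev} D. Kovalev, A. Salim and P. Richt\'arik, Optimal and practical algorithms for smooth and strongly convex decentralized optimization, NeurIPS, 2020.
\bibitem{sliding} G. Lan and Y. Ouyang, Accelerated gradient sliding for structured convex optimization, Comput. Optim. Appl., 82 (2022).
\bibitem{liu} Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang, Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization, arXiv:2312.03218, 2023.
\bibitem{meckes} E. S. Meckes, The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press, 2019.
\bibitem{dadao} A. Nabli and E. Oyallon, DADAO: Decoupled accelerated decentralized asynchronous optimization, ICML, 2023.
\bibitem{racke} H. R\"acke, Optimal hierarchical decompositions for congestion minimization in networks, STOC, 2008.
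\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML, 2017.
\bibitem{sleator} D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, J. Comput. System Sci., 26 (1983).
\bibitem{ogt} Z. Song, L. Shi, S. Pu and M. Yan, Optimal gradient tracking for decentralized optimization, Math. Program., 207 (2024).
\bibitem{st} D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl., 35 (2014).
\bibitem{tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 12 (2012).
\bibitem{tyurin} A. Tyurin, Optimality in decentralized optimization under bandwidth constraints, arXiv:2603.20735, 2026.
\bibitem{wwz} L. Wang, H. Wu and H. Zhang, Decentralized conjugate gradient and memoryless BFGS methods, arXiv:2409.07122, 2024.
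\bibitem{snvrg} D. Zhou, P. Xu and Q. Gu, Stochastic nested variance reduction for nonconvex optimization, NeurIPS, 2018.
\end{thebibliography}

\end{document}
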